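\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}_2}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\Tr}{\mathop\mathrm{Tr}\nolimits}
\newcommand{\diag}{\mathop\mathrm{diag}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}{\par\noindent{\bf Proof:}\enskip}
{\par\hfill$\blacksquare$\par\medskip}
\newenvironment{proofof}[1]{\par\noindent{\bf Proof of #1:}\enskip}
{\par\hfill$\blacksquare$\par\medskip}

\begin{document}

\begin{center}
{\LARGE\bf A threshold for recovering random measures\\[6pt]
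from their mutual affinities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{20pt}

\begin{abstract}
We consider $K$ independent, uniformly distributed probability measures on an
event space with $N$ points, and ask what their Gram matrix of mutual
affinities reveals when $N\to\infty$ and $K/N\to\tau$. We show that there is a
critical ratio $0<\tau_c<\infty$. Below it, the law of the whole Gram matrix is
within relative entropy $o(N^2)$ of that of a normalised non-central Wishart
matrix, and no reconstruction of the measures is asymptotically better than a
blind guess. Above it, both statements fail, at least along a subsequence of
values of $N$. For large $\tau$ the affinities determine the measures with high
probability, up to a relabelling of the events and a mean squared Hellinger
error that vanishes as $\tau\to\infty$. We do not determine the value of
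$\tau_c$.
\end{abstract}

\section{Introduction}

A probability measure $\bmu$ on $\Omega=\{1,\ldots,N\}$ can be viewed as a unit
vector $\bmu^{1/2}$ with non-negative coordinates. The scalar product of two
such vectors is the \emph{affinity} of the measures, and it determines their
\emph{Hellinger distance}:
\[
 A(\bmu,\bnu):=\langle\bmu^{1/2},\bnu^{1/2}\rangle,\qquad
 d_{\mathrm H}^2(\bmu,\bnu):=1-A(\bmu,\bnu).
\]
The affinities within a family $\bmu_1,\ldots,\bmu_K$ form the \emph{Gram
matrix} $G:=[A(\bmu_i,\bmu_j)]$.

Fannes and Spincemaille~\cite{FS} proposed to describe a family of measures
through this matrix. They took the $\bmu_j$ independent and uniformly
distributed on the simplex, let $K/N\to\tau$, and found that the eigenvalues of
$G$ follow a rescaled Marchenko--Pastur law~\cite{MP} for every $\tau$.
Gaussian vectors give the same answer, so the limiting spectrum does not notice
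that the vectors come from measures. We keep their model and ask whether the
matrix itself does. This can be understood in two ways.

The first is to compare $G$, with all its entries, to a Gaussian Gram matrix.
Let $Z$ be an $N\times K$ matrix of independent standard normal variables, let
$\1$ denote a vector of ones, and put $\kappa:=\sqrt{\pi/(4-\pi)}$. Normalise
the columns of $Z+\kappa\1\1^T$ to unit length and call their Gram matrix $W$.
With this $\kappa$, the off-diagonal entries of $W$ have the same limit $\pi/4$
as those of $G$. Writing $H(\cdot\,|\,\cdot)$ for the relative entropy between
the laws of two random objects, we set
\[
 \Delta(N,K):=N^{-2}H(G\,|\,W).
\]
Up to a constant factor, this is the relative entropy per matrix entry.

The second is to try to reconstruct the measures. Since $G$ does not depend on
the labelling of $\Omega$, we have to allow for a permutation $\sigma$ of the
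events. The best achievable affinity with the true measures is
\begin{equation}\label{defA}
 \cA(N,K):=\sup_{\bnu}\;\E\Bigl(\max_\sigma\frac1K\sum_{j=1}^K
 A(\sigma_*\bnu_j,\bmu_j)\Bigr).
\end{equation}
The supremum runs over all, possibly randomised, rules that compute measures
$\bnu_1,\ldots,\bnu_K$ on $\Omega$ from $G$. The blind guess, which takes every
$\bnu_j$ uniform on $\Omega$, scores $\sqrt\pi/2$ in the limit.

We shall prove that the two questions have the same threshold $\tau_c$, and
that it is neither zero nor infinite. For $\tau<\tau_c$ we have $\Delta\to0$
and $\cA\to\sqrt\pi/2$. For $\tau>\tau_c$ neither limit holds, and for large
$\tau$ we have $\liminf\cA\ge1-C\sqrt{\log\tau/\tau}$. The limiting spectrum
shows no trace of this transition. We do not compute $\tau_c$, we do not prove
that $\Delta$ and $\cA$ converge above it, and we do not consider computing
time.

The problem is an instance of matrix factorisation with rank proportional to
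the dimension. For the noisy version of that problem, Semerjian~\cite{Sem} gave
evidence of a regime in which the law of the entries of the factor is
irrelevant. Barbier, Camilli, Ko and Okajima~\cite{BCKO} argued, from
simulations and mean-field theory, that this regime ends at a transition and
that the factor can be estimated only beyond it. Our result establishes such a
picture for the noiseless Gram matrix of random measures. The rigorous results
known to us concern other regimes. The rank in~\cite{BKR} grows sublinearly.
The Gaussian approximations of Gram matrices in~\cite{BG,Mik} hold in stronger
senses than ours, but require $K^3\ll N$. The uniqueness criterion for
non-negative factorisations in~\cite{HSS} asks for vectors on the boundary of
the orthant, and here there are none.

The main difficulty is to show that the information about the measures is
asymptotically zero, and not merely small, at a fixed positive $\tau$. We do
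this by repeated integration by parts along deformations that leave the Gram
matrix unchanged. The argument applies to a class of smooth entry
distributions. For these distributions and small $\tau$, it also shows that the
mutual information of the noisy problem agrees to leading order with the
Gaussian one, at every fixed noise level.

There are three more sections. Section~\ref{sec:common} contains the main
result, Theorem~\ref{main}, and shows that the two thresholds coincide.
Section~\ref{sec:small} treats small $\tau$ in Theorem~\ref{small}, and
Section~\ref{sec:large} treats large $\tau$ in Theorem~\ref{large}.

\section{A common threshold}\label{sec:common}

Unless stated otherwise, $K=\lfloor\tau N\rfloor$ with $\tau>0$ fixed, and
limits are taken as $N\to\infty$. We write $|\cdot|$ for the Euclidean norm of
a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. In this
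section constants may depend on $\tau$.

\begin{theorem}\label{main}
Let the $\bmu_j$ be independent and uniformly distributed on the simplex. There
is a number $0<\tau_c<\infty$ with the following properties.
\begin{itemize}
\item[(a)] If $\tau<\tau_c$, then $\Delta(N,K)\to0$ and
$\cA(N,K)\to\sqrt\pi/2$.
\item[(b)] If $\tau>\tau_c$, then $\limsup\Delta(N,K)>0$ and
$\limsup\cA(N,K)>\sqrt\pi/2$.
\end{itemize}
\end{theorem}

We begin with a convenient realisation of the measures. Normalising $N$
independent exponential variables gives a uniform point of the simplex,
independent of their sum. Hence we may take $\bmu_j^{1/2}=x_j/|x_j|$, where the
$x_j$ are the columns of
\[
 X=\Xi+\kappa\1\1^T
\]
and the entries of $X$ are independent square roots of exponential variables,
scaled to have variance one. The lengths $|x_j|$ are independent of the
measures. The entries of $\Xi$ are copies of a centred variable $\xi$ with
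support $[-\kappa,\infty)$ and fourth cumulant
$k_4=(24\pi-6\pi^2-16)/(4-\pi)^2\neq0$. The columns of $\Xi$ are denoted by
$\xi_j$.

In terms of a standard normal variable $g$, we can write $\xi=\varphi(g)$ with
\begin{equation}\label{reg}
\begin{gathered}
 \E\xi=0,\qquad\E\xi^2=1,\qquad H(\xi\,|\,g)<\infty,\\
 \varphi'>0,\qquad\sup|\varphi^{(m)}|<\infty\ \text{ for every }m\ge1.
\end{gathered}
\end{equation}
Indeed, $\varphi+\kappa$ is a multiple of $\sqrt\Lambda$, where
$\Lambda(t):=-\log\P(g>t)$. For $t\ge1$, the formula
$\Lambda(t)=t^2/2+\text{const}-\log\int_0^\infty e^{-ts-s^2/2}\rd s$ gives
$\Lambda\asymp t^2$ and $\Lambda^{(m)}=O(t^{-m}\Lambda)$. For $t\le-1$, the
function $\Lambda$ has Gaussian decay and $\Lambda^{(m)}=O(|t|^m\Lambda)$. In
both ranges the derivatives of $\sqrt\Lambda$ are bounded.

For any $\varphi$ satisfying~(\ref{reg}), the function
$\psi(t):=\int_0^1\E\varphi'(st+\sqrt{1-s^2}\,g)\,\rd s$ is bounded, has
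bounded derivatives, and solves
\begin{equation}\label{psi}
 t\psi(t)-\psi'(t)=\varphi(t).
\end{equation}
Gaussian integration by parts then gives
\begin{equation}\label{stein}
 \E\bigl(\xi f(\xi)\bigr)=\E\bigl(\psi(g)\varphi'(g)f'(\xi)\bigr),\qquad
 \E\bigl(\psi(g)\varphi'(g)\bigr)=1.
\end{equation}
We shall often use that an $N\times K$ matrix with independent centred
subgaussian entries has norm $O(\sqrt{N+K})$, both in every $L^p$ and outside
an event of exponentially small probability~\cite{Ver}.

A Gram matrix determines its vectors up to a common rotation, which we now make
explicit. Let $O$ be a Haar distributed orthogonal $N\times N$ matrix,
independent of $\Xi$, with columns $o_\alpha$. For $c\in\{0,\kappa\}$ put
\[
 Y:=O(\Xi+c\1\1^T).
\]
For $c=\kappa$, the matrix $G$ is a function of $Y$, and the conditional law of
$Y$ given the measures depends only on $G$. So observing $Y$ is equivalent to
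observing $G$.

Let $O'$ be a second, independent draw from the conditional law of $O$ given
$Y$, and put $Q:=O'^TO$. Our order parameter is
\begin{equation}\label{defq}
 q_c(N,K):=\frac1N\,\E\sum_{\alpha,\beta}Q_{\beta\alpha}^4
 =\frac1N\,\E\,\Bigl|\E\Bigl(\sum_\alpha o_\alpha^{\otimes4}\Bigm|Y\Bigr)\Bigr|^2 .
\end{equation}
The second expression shows that $q_c$ is non-decreasing in $K$. The
conditional law of $O$ is invariant under permutations of its columns.
Therefore each row and each column of $Q$ contributes $q_c$ to the expected sum
in~(\ref{defq}).

Finally, let $O_1$ be Haar distributed among the orthogonal matrices that fix
$\1$, independently of $\Xi$, and let $\cW$ be the quadratic Wasserstein
distance. We put
\[
 w(N,K):=N^{-2}\,\cW^2(O\Xi,Z),\qquad h(N,K):=N^{-2}H(O_1\Xi\,|\,Z).
\]
The projection of $\R^K$ onto $\1^\perp$ is denoted by $\Pi$. Note that
$Y\Pi=O\Xi\Pi$ and $\E|\Xi-\Xi\Pi|^2=N$. The following four lemmas relate these
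quantities.

\begin{lemma}\label{qw}
Under~(\ref{reg}), and for both values of $c$, we have
$w\le C(\sqrt{q_c}+1/N)$.
\end{lemma}

\begin{proof}
We use the following result of Ledoux, Nourdin and
Peccati~\cite[Prop.~3.1]{LNP}. If a centred random vector $U$ and a random
matrix $T$ satisfy
$\E\langle U,\nabla f(U)\rangle=\E\langle T,\nabla^2f(U)\rangle$ for all test
functions $f$, then the squared distance $\cW^2$ from $U$ to a standard
Gaussian vector is at most $\E|\E(T\,|\,U)-I|^2$.

Take $U=O\Xi\Pi$, in the space of matrices that annihilate $\1$. Let $F$ be the
matrix with entries $(\psi\varphi')(g_{\alpha j})-1$, where
$\xi_{\alpha j}=\varphi(g_{\alpha j})$, and let $F_j$ be its columns.
By~(\ref{stein}), we can take for $T-I$ the compression to that space of
$\bigoplus_jO\diag(F_j)O^T$. Compression decreases the norm, and $U$ is a
function of $Y$. With $F'$ the copy of $F$ that belongs to $O'$, we get
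\[
 \cW^2(O\Xi\Pi,Z\Pi)\le\sum_j\E\bigl|\E(O\diag(F_j)O^T\,|\,Y)\bigr|^2
 =\E\sum_{\alpha,\beta}(F'F^T)_{\beta\alpha}\,Q_{\beta\alpha}^2 .
\]
The entries of $F$ are independent, bounded and centred, so
$\E|F'F^T|^2\le N\,\E\|F\|^4\le CN^3$. By the Cauchy--Schwarz inequality, the
right-hand side is at most $CN^2\sqrt{q_c}$. Removing $\Pi$ increases the
distance by at most $2\sqrt N$.
\end{proof}

\begin{lemma}\label{equiv}
The statements $w\to0$, $h\to0$ and $\Delta\to0$ are equivalent. The
implication from $w\to0$ to $h\to0$ uses only~(\ref{reg}).
\end{lemma}

\begin{proof}
Suppose that $w\to0$, and put $U:=O_1\Xi$. We can realise $O$ as $RO_1$, where
$R$ is the reflection that exchanges $\1/\sqrt N$ with an independent uniform
unit vector. Then $|O\Xi-U|\le2\|\Xi\|$, so $\cW^2(U,Z)=o(N^2)$.

For $0<t<1$ put $U_t:=\sqrt{1-t}\,U+\sqrt t\,Z$, with $Z$ independent of $\Xi$
and $O_1$. Define the scalar variable $\xi_t$ from $\xi$ in the same way. Joint
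convexity of the relative entropy gives $H(U_t\,|\,Z)\le\cW^2(U,Z)/2t$.
Conditioning on $O_1$, and writing $I$ for mutual information, we have
\begin{align*}
 H(U\,|\,Z)&=NK\,H(\xi\,|\,g)-I(O_1;U),\\
 H(U_t\,|\,Z)&=NK\,H(\xi_t\,|\,g)-I(O_1;U_t).
\end{align*}
Since $I(O_1;U_t)\le I(O_1;U)$, it follows that
$\limsup h\le\tau\bigl(H(\xi\,|\,g)-H(\xi_t\,|\,g)\bigr)$. Letting $t\to0$ and
using lower semicontinuity, we obtain $h\to0$.

Next, $O_1\Xi+\kappa\1\1^T=O_1X$. So $G$ is the same function of $O_1\Xi$ as
$W$ is of $Z$, and $\Delta\le h$.

Finally, suppose that $\Delta\to0$. Reweight the law of $Z$ by the density of
the law of $G$ with respect to that of $W$, evaluated at $W$. This gives a
random matrix $Z'$ with $H(Z'\,|\,Z)=N^2\Delta$, for which the normalised
columns of $Z'+\kappa\1\1^T$ have a Gram matrix distributed like $G$.
Talagrand's inequality $\cW^2\le2H$ for the standard Gaussian
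measure~\cite{Tal} provides a coupling with $\E|Z'-Z|^2\le2N^2\Delta$.

Rescale the columns of $Z'+\kappa\1\1^T$ to independent lengths distributed
like $|x_1|$, and call the result $X'$. These lengths, and those of the columns
of $Z+\kappa\1\1^T$, are within $O(1)$ of $\sqrt{N(1+\kappa^2)}$ in $L^2$.
Hence $\E|X'-Z-\kappa\1\1^T|^2\le CN^2\Delta+CK$. Now $X'^TX'$ is distributed
like $X^TX$. For an independent $O$, the matrices $OX'\Pi$ and $OZ\Pi$ are
therefore distributed like $O\Xi\Pi$ and $Z\Pi$. Thus $w\to0$.
\end{proof}

\begin{lemma}\label{qA}
We have $\cA\le\sqrt\pi/2+Cq_\kappa^{1/8}+o(1)$.
\end{lemma}

\begin{proof}
Fix a rule in~(\ref{defA}) and denote its auxiliary randomness by $\omega$. Let
$U$ be the matrix with columns $\bnu_j^{1/2}$, so that $|U|^2=K$, and let $P$
be the matrix of the best permutation. We may replace $|x_j|$ by
$\sqrt{N(1+\kappa^2)}$ and $\Xi$ by $\Xi\Pi$, at the cost of an error
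$O(N^{-1/2})$ that is uniform in the rule. Since
$\langle P\bnu_j^{1/2},\1\rangle\le\sqrt N$ and
$\kappa/\sqrt{1+\kappa^2}=\sqrt\pi/2$, the score is at most
\[
 \frac{\sqrt\pi}2+o(1)+\frac{|\E\langle PU,\Xi\Pi\rangle|}{K\sqrt N}.
\]
Now $\langle PU,\Xi\Pi\rangle=\langle OP,Y\Pi U^T\rangle$. The second factor is
a function of $(Y,\omega)$, and its mean square is at most
$K\,\E\|\Xi\|^2\le CNK$. For the first factor, let $P'$ be the permutation that
belongs to $O'$. Then
\[
 \E|\E(OP\,|\,Y,\omega)|^2=\E\langle OP,O'P'\rangle\le Nq_\kappa^{1/4}
\]
by H\"older's inequality, because $\langle OP,O'P'\rangle$ is a sum of $N$
distinct entries of $Q$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{converse}
Let $K'=\lfloor\tau'N\rfloor$ with $\tau'>\tau$. Suppose that
$q_\kappa(N,K)\ge4\epsilon^2>0$ along a sequence of values of $N$. Then, along
that sequence, $\liminf h(N,K')>0$ and $\liminf\cA(N,K')>\sqrt\pi/2$.
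\end{lemma}

\begin{proof}
We work with $K'$ columns, but draw $O'$ using only the first $K$ columns of
$Y$. Then $Q$ is independent of the $\xi_j$ with $j>K$.

Starting from $O_1\Xi$ and an independent Haar matrix $O_2$, we can form
$Y=O_2(O_1\Xi+\kappa\1\1^T)$, draw $O'$, and apply $O'^TO_2$ to the last $K'-K$
columns of $O_1\Xi$. This produces the vectors $Q\xi_j$, $j>K$. The same
procedure applied to $Z$ produces independent standard Gaussian vectors. By
monotonicity and superadditivity of the relative entropy,
\[
 H(O_1\Xi\,|\,Z)\ge\sum_{j>K}\sum_\beta H\bigl((Q\xi_j)_\beta\,\big|\,g\bigr).
\]
Each $(Q\xi_j)_\beta$ has fourth moment $3+k_4q_\kappa$ and a bounded eighth
moment. By the Cauchy--Schwarz inequality, its total variation distance from
$g$ is at least a constant times $q_\kappa^2$. Pinsker's inequality gives the
first claim.

For the second claim, choose a non-random sign $s$ such that
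$\E\sum(sQ_{\beta\alpha})_+^4\ge2\epsilon^2N$. Entries of $sQ$ below $\epsilon$
contribute at most $\epsilon^2N$ to this sum. So the expected number of entries
that are at least $\epsilon$ is at least $\epsilon^2N$. A row or column
contains at most $\epsilon^{-2}$ of them, and we can greedily select a fraction
$\epsilon^2/2$ of them in distinct rows and columns. The remaining rows and
columns can be matched so as to contribute at least $-1$, because the average
over all their matchings is at least $-\|Q\|$. This gives a permutation matrix
$P$, depending only on $Q$, with
\[
 \E\Tr(sPQ)\ge\epsilon^5N/2-1 .
\]

Let $\bar y$ and $\bar\xi$ be the averages of the first $K$ columns of $Y$ and
of $\Xi$, so that $\E|\bar\xi|^2=O(1)$. For $j>K$ and a small $t>0$ put
\[
 u_j:=\1+ts\,O'^T(y_j-\bar y)=\1+ts\,Q(\xi_j-\bar\xi).
\]
Let $\bnu_j^{1/2}$ be the normalised positive part of $u_j$. If that part
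vanishes, or if $j\le K$, let $\bnu_j$ be uniform. Since $x_j\ge0$, the
affinity of $\bmu_j$ with the permuted $\bnu_j$ is at least
$\langle Pu_j,x_j\rangle/(|u_j||x_j|)$ for $j>K$. Conditioning on $Q$ and
computing variances, we find, up to errors that vanish in probability,
\[
 \frac{|u_j|^2}N=1+t^2,\qquad\frac{|x_j|^2}N=1+\kappa^2,\qquad
 \frac{\langle Pu_j,x_j\rangle}N=\kappa+\frac tN\Tr(sPQ).
\]
The expected affinity is therefore asymptotically at least
$(\kappa+t\epsilon^5/2)/\sqrt{(1+t^2)(1+\kappa^2)}$. For small $t$ this exceeds
$\sqrt\pi/2$, and it applies to a positive fraction of the measures.
\end{proof}

\begin{proofof}{Theorem~\ref{main}}
Define
\[
 \tau_c:=\sup\{\tau>0\mid q_\kappa(N,\lfloor\tau N\rfloor)\to0\}.
\]
Theorem~\ref{small} below shows that $h\to0$ for all sufficiently small ratios.
By Lemma~\ref{converse}, $q_\kappa\to0$ for these ratios, so $\tau_c>0$.

A family drawn from the conditional law of the measures given $G$ has Gram
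matrix $G$. Theorem~\ref{large} below therefore gives
$\liminf\cA\ge1-C\sqrt{\log\tau/\tau}$ for large $\tau$, with an absolute
constant $C$. By Lemma~\ref{qA}, $\tau_c<\infty$.

If $\tau<\tau_c$, then $q_\kappa\to0$ by monotonicity, and (a) follows from
Lemmas~\ref{qw}, \ref{equiv} and~\ref{qA}. If $\tau>\tau_c$, apply
Lemma~\ref{converse} to $\tau$ and a ratio strictly between $\tau_c$ and
$\tau$. Together with Lemma~\ref{equiv}, this gives (b).
\end{proofof}

\section{The Wishart phase}\label{sec:small}

In this section the entries of $\Xi$ are independent copies of any variable
$\xi=\varphi(g)$ that satisfies~(\ref{reg}), and we take $c=0$.

\begin{theorem}\label{small}
There is a $\tau_0>0$, depending only on $\varphi$, such that $w\to0$ and
$h\to0$ whenever $\tau<\tau_0$. In particular, for these $\tau$,
\[
 H(\Xi^T\Xi\,|\,Z^TZ)=o(N^2).
\]
Moreover, let $B$ be an independent standard Gaussian vector in the space of
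symmetric $K\times K$ matrices. For $\tau<\tau_0$ and every fixed $\lambda>0$,
\[
 I\bigl(\Xi;\sqrt{\lambda/N}\,\Xi^T\Xi+B\bigr)
 -I\bigl(Z;\sqrt{\lambda/N}\,Z^TZ+B\bigr)=o(N^2).
\]
\end{theorem}

The theorem rests on the following statement about a single event. Even if we
are told enough entries of a row to recognise it, the Gram matrix does not help
us to predict any further entry of that row.

\begin{lemma}\label{key}
There is a $\tau_0>0$, depending only on $\varphi$, with the following
property. Let $K\le\tau_0N$, let $J\subset\{1,\ldots,K\}$ satisfy
$\#J\le4\sqrt N$, and let $l\notin J$. If $\cF$ is generated by $\Xi^T\Xi$ and
$(\xi_{1j})_{j\in J}$, then $\E(\xi_{1l}\,|\,\cF)\to0$ in $L^2$.
\end{lemma}

\begin{proofof}{Theorem~\ref{small}}
Add to the $K$ columns three groups $J_1,J_2,J_3$ of $n:=\lceil\sqrt N\rceil$
columns each, and one more column $l$. Draw $O'$ using only the first $K$
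columns of $Y$, so that $Q$ is independent of the new columns of $\Xi$. Put
\[
 t^{(i)}:=\frac1n\sum_{j\in J_i}\xi_{1j}\,Q\xi_j,\qquad
 \Phi:=\sum_\beta t^{(1)}_\beta t^{(2)}_\beta t^{(3)}_\beta\,(Q\xi_l)_\beta .
\]
Given $Q$, the three vectors $t^{(i)}$ are independent, and $t^{(i)}_\beta$ has
mean $Q_{\beta1}$ and variance at most $C/n$. Hence
\[
 \E(\Phi\,\xi_{1l})=\E\sum_\beta Q_{\beta1}^4=q_0(N,K),\qquad
 \E\Phi^2\le\E\sum_\beta(Q_{\beta1}^2+C/n)^3\le C'.
\]
Let $J:=J_1\cup J_2\cup J_3$. Since $Q\xi_j=O'^Ty_j$, the variable $\Phi$ is
computed from $Y$, from $(\xi_{1j})_{j\in J}$ and from independent randomness.
The law of $Y$ given $\Xi$ depends only on $\Xi^T\Xi$. So $\E(\Phi\,|\,\Xi)$ is
measurable with respect to the $\sigma$-algebra $\cF$ of the enlarged matrix,
and Lemma~\ref{key} gives $q_0\to0$. Lemmas~\ref{qw} and~\ref{equiv} give
$w\to0$ and $h\to0$. Monotonicity of the relative entropy gives the first
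displayed statement.

For the second, couple $O\Xi$ and $Z$ optimally and use
\[
 |\Xi^T\Xi-Z^TZ|\le(\|\Xi\|+\|Z\|)\,|O\Xi-Z|.
\]
The matrices $U:=\sqrt{\lambda/N}(\Xi^T\Xi-NI)$ and
$U':=\sqrt{\lambda/N}(Z^TZ-NI)$ then have $L^2$ norms $O(N)$ and satisfy
$\cW(U,U')=o(N)$. By~\cite[Props.~1 and~2]{PW1}, the differential entropies of
$U+B$ and $U'+B$ in dimension $d$ differ by at most
$C(\sqrt d+\|U\|_{L^2}+\|U'\|_{L^2})\,\cW(U,U')$. This is $o(N^2)$, and the
difference of the entropies equals that of the mutual informations.
\end{proofof}

The idea behind Lemma~\ref{key} is the following. If a vector field preserves
the data, then its divergence has conditional expectation zero. The entry
$\xi_{1l}$ is the divergence of a field that moves only that entry. This field
changes the Gram matrix, but the change can be undone by moving the other rows.
Up to negligible terms, the divergence of this correction is again that of a
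field that moves the first row, and the new field is smaller by a factor of
order $\sqrt\tau$. We then iterate. The resulting expansion is reminiscent of
the sums over paths in information percolation~\cite{PW2}, although here there
is no independent noise.

We use calculus with respect to the Gaussian variables $g_{\alpha k}$. Let $D$
be the gradient, let $\delta(u):=\langle g,u\rangle-\mathrm{div}\,u$ be its
adjoint, and put $\|u\|_{m,p}:=\sum_{i\le m}(\E|D^iu|^p)^{1/p}$. For
$1<p<\infty$ we have the dimension-free
inequalities~\cite[Props.~1.3.1 and~1.5.7]{Nua}
\begin{equation}\label{meyer}
 \E\,\delta(u)^2\le\E|u|^2+\E|Du|^2,\qquad
 \|\delta(u)\|_{m,p}\le C_{m,p}\|u\|_{m+1,p}.
\end{equation}

Let $r\in\R^K$ be the first row of $\Xi$ and let $V$ be the matrix of the other
rows, so that $\Xi^T\Xi=rr^T+V^TV$. We write $D_\rr,\delta_\rr$ for the
operators that act on the variables of the first row, and $D_k,\delta_k$ for
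those that act on the variables of the $k$th column of $V$. By conditioning,
the first inequality in~(\ref{meyer}) also holds for each of these pairs.

To undo a change of the Gram matrix we use
\[
 M_k:=\diag\bigl(\varphi'(g_{\alpha k})\bigr)_{\alpha\ge2},\qquad
 S_k:=V^TM_kV .
\]
The matrix $S_k$ is a sum of $N-1$ rank one matrices built from independent
subgaussian vectors. Each has a diagonal expectation, with entries
$\E\varphi'(g)>0$ and $\E(\varphi'\varphi^2)(g)>0$. By the concentration of
sample covariance matrices~\cite[Thm.~5.39 and Rem.~5.40]{Ver}, there are
positive constants $\tau_1\le1$, $c_0$ and $C_0$, depending only on $\varphi$,
such that for $K\le\tau_1N$ the event
\[
 \cE:=\{\|V\|<C_0\sqrt N\ \text{ and }\ S_k>c_0NI\ \text{ for all }k\}
\]
has an exponentially small complement.

Let $\chi$ be a fixed smooth function of $N^{-2}\sum_k\Tr S_k^{-1}$ that equals
one on $[0,1]$ and zero on $[2,\infty]$. For large $N$ we have $\chi=1$ on
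$\cE$. Define
\begin{equation}\label{defL}
 L_k:=\chi\,VS_k^{-1},\qquad\text{so that}\qquad V^TM_kL_k=\chi I .
\end{equation}
Both $\chi$ and $L_k$ are smooth and do not depend on the first row. Each of
their derivatives is bounded by a polynomial in $N$ and the Gaussian variables.
We need a precise estimate on $L_k$ and a rough one.

\begin{lemma}\label{fine}
There is a constant $C$, depending only on $\varphi$, such that on $\cE$, for
all $k$ and every constant vector $a\in\R^K$,
\[
 |L_ka|^2+|D_k(L_ka)|^2\le C|a|^2/N .
\]
\end{lemma}

\begin{proof}
Put $z:=S_k^{-1}a$ and $y:=Vz=L_ka$. Then $|z|\le C|a|/N$ and
$|y|\le C|a|/\sqrt N$. Let $v_\alpha$ be the rows of $V$, and let
$\partial_{\alpha k}$ be the derivative with respect to $g_{\alpha k}$. With
$\varphi'$ and $\varphi''$ evaluated at $g_{\alpha k}$,
\[
 \partial_{\alpha k}V=\varphi'e_\alpha e_k^T,\qquad
 \partial_{\alpha k}S_k=\varphi''v_\alpha v_\alpha^T
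 +\varphi'^2(e_kv_\alpha^T+v_\alpha e_k^T).
\]
Therefore
\[
 \partial_{\alpha k}(L_ka)=\varphi'z_ke_\alpha
 -(\varphi''y_\alpha+\varphi'^2z_k)L_kv_\alpha-\varphi'^2y_\alpha L_ke_k .
\]
As $|L_kv_\alpha|\le\|VS_k^{-1}V^T\|\le C$, this vector has norm at most
$C(|z_k|+|y_\alpha|)$. Summing the squares over $\alpha$ gives at most
$C(N|z|^2+|y|^2)\le C|a|^2/N$.
\end{proof}

\begin{lemma}\label{rough}
For each $m$ there is a random variable $\rho_m$, all of whose moments are
$O(N^\eta)$ for every $\eta>0$, such that for all $k$ and all smooth
$\R^K$-valued functions $u$,
\[
 |D^m(L_ku)|\le\rho_mN^{-1/2}\sum_{i\le m}|D^iu| .
\]
\end{lemma}

\begin{proof}
The squared norm of an $m$-linear map is its mean square on independent
standard Gaussian arguments $\Gamma_1,\ldots,\Gamma_m$. For
$I\subset\{1,\ldots,m\}$, let $\nabla_I$ be the derivative in the directions
$(\Gamma_i)_{i\in I}$. By the Leibniz rule and the independence of the
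directions, the inequality holds when $\rho_m$ is a suitable multiple of
\[
 \sqrt N\,\max_{k,I}\bigl(\E_\Gamma\|\nabla_IL_k\|^2\bigr)^{1/2}.
\]

It remains to bound its moments. On $\cE$, the matrix $\nabla_IL_k$ is a sum of
a bounded number of products. Each product starts with
$(\nabla_{I_0}V)S_k^{-1}$ and continues with at most $m$ factors of the form
\[
 (\nabla_{I_1}V)^T(\nabla_{I_2}M_k)(\nabla_{I_3}V)S_k^{-1}.
\]
The entries of $\nabla_IM_k$, and those of $\nabla_IV$ for non-empty $I$, are
products of a bounded factor and $\#I$ Gaussian factors. So the diagonal matrix
$\nabla_IM_k$ has norm $O(N^\eta)$ in every $L^p$. For non-empty $I$, condition
on everything except one of the directions in $I$. Then $\nabla_IV$ has
independent centred Gaussian entries, and its norm is $O(N^{1/2+\eta})$ in
every $L^p$. The same bound holds for $V$ itself.

Since $\|S_k^{-1}\|\le C/N$, each product has norm $O(N^{-1/2+\eta})$ in every
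$L^p$. The maximum over $k$ costs a factor $K^{1/p}$, which is harmless because
$p$ is arbitrary. The complement of $\cE$ makes an exponentially small
contribution.
\end{proof}

\begin{proofof}{Lemma~\ref{key}}
Call a smooth vector-valued function $u$, depending on $N$, \emph{tame} if its
derivatives grow at most polynomially and $\|u\|_{m,p}=O(N^\eta)$ for all $m$,
$p$ and $\eta>0$. Gradients of tame functions are tame. Tameness is also
preserved when the $k$th component is multiplied by $\varphi'(g_{1k})$, or by
$\psi_k:=\psi(g_{1k})$.

Let $b$ be a tame function with values in $\R^K$ whose components in $J$
vanish. Define
\[
 a_k:=\varphi'(g_{1k})\,b_k,\qquad f_k:=\delta_k(L_ka),\qquad
 (Tb)_k:=1_{k\notin J}\,\psi_kf_k .
\]
By~(\ref{meyer}) and Lemma~\ref{rough},
\begin{equation}\label{fk}
 \max_k\|f_k\|_{m,p}=O(N^{-1/2+\eta}).
\end{equation}
Minkowski's inequality shows that $f$, and hence $Tb$, is tame.

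\medskip\noindent\emph{Step 1: replacing $b$ by $Tb$.}
Consider the vector field on the Gaussian variables with component $\chi b$ in
the first row and component $-r_kL_ka$ in the $k$th column of $V$. Along it,
$\dot r=\chi a$ and, by~(\ref{defL}), $V^T\dot V=-\chi ar^T$. So it preserves
$rr^T+V^TV$ and the entries $r_j$ with $j\in J$. Its divergence is therefore
orthogonal to every smooth, compactly supported function of these data, that
is,
\begin{equation}\label{tangent}
 \E\Bigl(\chi\,\delta_\rr(b)-\sum_kr_kf_k\Bigm|\cF\Bigr)=0 .
\end{equation}
By~(\ref{psi}),
\[
 \sum_kr_kf_k=\delta_\rr(Tb)+\delta_\rr\bigl((1_{k\in J}\psi_kf_k)_k\bigr)
 +\sum_k\psi_k\,\partial_{1k}f_k .
\]
By~(\ref{meyer}) and~(\ref{fk}), the second term on the right has mean square
$O(\#J\,N^{-1+\eta})$.

As $L_k$ does not depend on the first row, the third term equals
$\sum_k\delta_k(\psi_kL_k\partial_{1k}a)$. This is the divergence of a single
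vector field. By~(\ref{meyer}) and Lemma~\ref{rough}, its mean square is at
most
\[
 \frac CN\,\E\Bigl((\rho_0^2+\rho_1^2)\sum_k
 \bigl(|\partial_{1k}a|^2+|D\partial_{1k}a|^2\bigr)\Bigr)=O(N^{-1+\eta}).
\]
Finally, $(1-\chi)\delta_\rr(b)$ is exponentially small in $L^2$.
So~(\ref{tangent}) gives
\begin{equation}\label{step}
 \E\bigl(\delta_\rr(b)-\delta_\rr(Tb)\,\big|\,\cF\bigr)\to0\quad\text{in }L^2 .
\end{equation}

\medskip\noindent\emph{Step 2: contraction.}
From now on, constants depend on $\varphi$ but not on $b$. By
Lemma~\ref{fine} and the product rule, on $\cE$ we have
\[
 |L_ka|^2+|D_k(L_ka)|^2\le\frac CN\bigl(|a|^2+|D_ka|^2\bigr).
\]
The gradients $D_k$ involve disjoint sets of variables, so
$\sum_k|D_ka|^2\le|Da|^2$. The first inequality in~(\ref{meyer}), summed over
$k$, yields
\[
 \E|f|^2\le\frac{CK}N\,\E|a|^2+\frac CN\,\E|Da|^2+o(1)
 =\frac{CK}N\,\E|a|^2+o(1).
\]
The derivative term carries no factor $K$, which is why tameness suffices to
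remove it.

Since $\partial_{1i}f_k=\delta_k(L_k\partial_{1i}a)$, the same argument applies
to each $\partial_{1i}a$. Summing over $i$ and using that $D_\rr a$ is tame, we
get
\[
 \E|D_\rr f|^2\le\frac{CK}N\,\E|D_\rr a|^2+o(1).
\]
Put $\|b\|_*^2:=\E|b|^2+\E|D_\rr b|^2$. We have $\|a\|_*\le C\|b\|_*$ and
$\|Tb\|_*\le C\|f\|_*$. Hence, with $C_1$ depending only on $\varphi$,
\begin{equation}\label{contract}
 \|Tb\|_*^2\le C_1\frac KN\,\|b\|_*^2+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: iteration.}
Take $\tau_0:=\min(\tau_1,1/(4C_1))$ and $b:=\psi_le_l$. This $b$ is tame and
vanishes on $J$, and $\delta_\rr(b)=\xi_{1l}$ by~(\ref{psi}). For each fixed
$n$, we obtain from~(\ref{step}), (\ref{meyer}) and~(\ref{contract}) that
\[
 \limsup_{N\to\infty}\|\E(\xi_{1l}\,|\,\cF)\|_{L^2}
 \le\limsup_{N\to\infty}\|T^nb\|_*\le C\,2^{-n}.
\]
Now let $n\to\infty$.
\end{proofof}

\section{Identification of the measures}\label{sec:large}

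We return to uniformly distributed measures. For large $\tau$, every family
with the right affinities is close to the true one, even if it lives on a
larger event space. In this section all constants are absolute.

\begin{theorem}\label{large}
For every sufficiently large $\tau$, the following holds with probability
tending to one. Whenever $\bnu_1,\ldots,\bnu_K$ are probability measures on a
finite set $\Omega'$ with Gram matrix $G$, there is a map
$\sigma:\Omega'\to\Omega$, bijective if $\#\Omega'=N$, such that
\[
 \frac1K\sum_{j=1}^Kd_{\mathrm H}^2(\sigma_*\bnu_j,\bmu_j)
 \le C\sqrt{\frac{\log\tau}\tau}.
\]
\end{theorem}

\begin{proof}
As in~\cite{HSS}, we examine the linear functionals that are non-negative on
the given vectors. We need a quantitative version of that argument.

The $x_j$ almost surely span $\R^N$. So there is a linear isometry
$T:\R^N\to\R^{\Omega'}$ with $T\bmu_j^{1/2}=\bnu_j^{1/2}$. We may ignore its
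zero rows. Write the other rows as $\sqrt{\omega_\gamma}\,t_\gamma$ with
$|t_\gamma|=1$. Then $\langle t_\gamma,x_j\rangle\ge0$ for all $j$.

Open half-spaces through the origin have Vapnik--Chervonenkis dimension $N$.
By~\cite{BEHW}, for $K\ge8/\eta$, the probability that one of them has measure
greater than $\eta$ and contains no $x_j$ is at most
$2(2eK/N)^N2^{-\eta K/2}$. This tends to zero for
$\eta:=4\tau^{-1}\log_2(2e\tau)$. We may thus assume that
Lemma~\ref{cone} below applies to every $t_\gamma$. With the notation of that
lemma,
\[
 s_\gamma\ge1+c\,\theta_\gamma-C\sqrt\eta .
\]
As $T$ is an isometry, $\sum\omega_\gamma=N$ and
$\sum\omega_\gamma s_\gamma^2=|T\1|^2=N$. Hence
$\sum\omega_\gamma(s_\gamma-1)^2=2\sum\omega_\gamma(1-s_\gamma)$, and therefore
\begin{equation}\label{budget}
 \sum_\gamma\omega_\gamma\bigl((s_\gamma-1)^2+\theta_\gamma\bigr)
 \le C\sqrt\eta\,N .
\end{equation}

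Let $\sigma(\gamma)$ be the position of a largest coordinate of $t_\gamma$. Let
$T_0$ be obtained from $T$ by keeping only the positive parts of the entries at
$(\gamma,\sigma(\gamma))$.

If $\#\Omega'=N$, we modify these choices. In that case $T$ is orthogonal, so
$\sigma$ is injective on the rows with $\theta_\gamma^2<1/2$. We change
$\sigma$ on the other rows to make it bijective, and take for $T_0$ its
permutation matrix.

In both cases, (\ref{budget}) shows that $B:=T-T_0$ satisfies
\begin{equation}\label{Bsmall}
 |B|^2+|B\1|^2\le C\sqrt\eta\,N .
\end{equation}
Let $\lambda_\alpha$ be the norms of the columns of $T_0$. Since
$|1-\lambda_\alpha|\le|Be_\alpha|$, the matrix $B':=\diag(1-\lambda_\alpha)$
also satisfies~(\ref{Bsmall}).

On the set $\sigma^{-1}(\alpha)$, the vector $\bnu_j^{1/2}$ has norm
$(\sigma_*\bnu_j)_\alpha^{1/2}$ and the vector $T_0\bmu_j^{1/2}$ has norm
$\lambda_\alpha\mu_{j\alpha}^{1/2}$. By the triangle inequality,
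\[
 d_{\mathrm H}^2(\sigma_*\bnu_j,\bmu_j)
 \le|B\bmu_j^{1/2}|^2+|B'\bmu_j^{1/2}|^2 .
\]
With probability tending to one, $|x_j|^2\ge N$ for all $j$ and
$\|\Xi\|^2\le CK$. Then
\[
 \sum_j|B\bmu_j^{1/2}|^2\le\frac{|BX|^2}N
 \le\frac2N\bigl(\kappa^2K|B\1|^2+\|\Xi\|^2|B|^2\bigr)\le C\sqrt\eta\,K .
\]
The same holds for $B'$, and the theorem follows.
\end{proof}

\begin{lemma}\label{cone}
There are positive constants $c$, $C$ and $\eta_0$ with the following property.
Let $x$ be distributed like a column of $X$, and let $t\in\R^N$ be a unit
vector with $\P(\langle t,x\rangle<0)\le\eta\le\eta_0$. Put
$s:=\sum_\alpha t_\alpha$ and $\theta:=(1-\max_\alpha(t_\alpha)_+^2)^{1/2}$.
Then
\[
 s\ge1+c\,\theta-C\sqrt\eta .
\]
\end{lemma}

\begin{proof}
Write $x=\kappa\1+\zeta$. For a unit vector $u$, the variable
$\langle u,\zeta\rangle$ is centred, has variance one and has a bounded fourth
moment. So there is a $c_1>0$ with $\P(\langle u,\zeta\rangle\le-c_1)\ge c_1$.
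Put $\theta_0:=\min(1/2,c_1/(2\kappa))$. The case $\theta=0$ is trivial.

Suppose that $0<\theta\le\theta_0$. After permuting the coordinates,
$t=t_1e_1+\theta u$, where $t_1=\sqrt{1-\theta^2}$ and $u$ is a unit vector
orthogonal to $e_1$. Then
\[
 \langle t,x\rangle=t_1(\kappa+\zeta_1)+\kappa(s-t_1)
 +\theta\langle u,\zeta\rangle .
\]
Let $y:=c_1\theta-\kappa(s-t_1)$. If $y>0$, the independent events
$\kappa+\zeta_1<y$ and $\langle u,\zeta\rangle\le-c_1$ together force
$\langle t,x\rangle<0$. The first has probability at least a constant times
$\min(y^2,1)$. So $y\le C\sqrt\eta$ when $\eta_0$ is small. It follows that
\[
 s\ge1-\theta^2+\frac{c_1}\kappa\,\theta-C\sqrt\eta
 \ge1+\frac{c_1}{2\kappa}\,\theta-C\sqrt\eta .
\]

For $\theta\ge\theta_0$ we claim that $s\ge s_0:=1+\theta_0^2/4$, provided that
$\eta_0$ is small enough. Otherwise there is a sequence of unit vectors
$t^{(n)}$, in varying dimensions, with $\theta\ge\theta_0$ and
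$\P(\langle t^{(n)},\zeta\rangle<-\kappa s_0)\to0$. Order their coordinates by
decreasing modulus, and pass to a subsequence with a coordinatewise limit
$t\in\ell^2$. By Lindeberg's theorem, $\langle t^{(n)},\zeta\rangle$ converges
in law to
\[
 \sum_\alpha t_\alpha\zeta_\alpha+\sqrt{1-|t|^2}\,g ,
\]
where $g$ is an independent standard normal variable. This limit is almost
surely at least $-\kappa s_0$.

The $\zeta_\alpha$ are independent and centred, with support
$[-\kappa,\infty)$. So we must have $|t|=1$, all $t_\alpha\ge0$, and
$\sum t_\alpha\le s_0$. But then
\[
 1=\sum_\alpha t_\alpha^2\le s_0\sqrt{1-\theta_0^2}<1,
\]
which is a contradiction.
\end{proof}

\end{document}
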